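# On Uniqueness and Multiplicity of Optimal States for Elliptic Equations with Nonlinear Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic tracking problem with box constraints and no control cost is studied for a monotone semilinear Neumann problem in dimension $n=2,3$. The control may enter the right-hand side $f$ nonlinearly. The optimal state is unique for all targets if and only if, on the range of the states, the envelope $\max_u f$ is concave and the envelope $\min_u f$ is convex. If both envelopes are $C^{1,1}$, every Pontryagin extremal satisfies a global quadratic growth condition up to a term of finite rank. For $C^{1,1}$ domains and symmetric Lipschitz coefficients, this rank is $O(M^{n/2})$ for targets bounded by $M$.

Matching lower bounds are proved for $-\Delta y+a_0y=f(y,u)$ whenever the envelopes are $C^{1,1}$ and the uniqueness criterion fails. There are then smooth targets whose optimal states contain tori of dimension $cM^{n/2}$, and open sets of targets with exponentially many local solutions. If, for the same equation, an envelope has a corner inside the range of the states, a bounded target can have an infinite-dimensional torus of optimal states.

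**Key words.** optimal control, semilinear elliptic equation, measurable selection, uniqueness, second-order conditions, symmetry breaking

## 1. Introduction

### The optimal control problem

We consider the problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(y_u)=\frac12\int_\Omega (y_u-y_d)^2\,dx ,
$$

where $y_d\in L^2(\Omega)$, $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ with $-\infty<\alpha\le\beta<\infty$, and $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma .
$$

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ is uniformly elliptic with bounded coefficients, $a_0\ge0$ and $a_0\not\equiv0$.

**(A2)** $f$ is measurable in $x$ and of class $C^2$ in $(y,u)$, and $f_y\le0$. The functions $f$, $f_y$, $f_{yy}$ are bounded, uniformly in $x$, on bounded sets of $(y,u)$.

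### Main difficulties

Casas and Tröltzsch [5] proved the solvability of (P), also for more general integrands, by Filippov's selection lemma. They derived sufficient optimality conditions and showed that discrete optimal states converge along subsequences. Their sufficient conditions are hypotheses on the unknown solution, and so three questions remain.

- For which equations is the optimal state unique?
- How much coercivity does a stationary control have when nothing is assumed about it?
- If uniqueness fails, how large can the set of solutions be?

### Main results

The answers depend on the envelopes

$$
f_-(x,y)=\min_{u\in[\alpha,\beta]}f(x,y,u),\qquad f_+(x,y)=\max_{u\in[\alpha,\beta]}f(x,y,u).
$$

Let $y_\pm$ solve the Neumann problems $Ay_\pm=f_\pm(x,y_\pm)$. All states lie between $y_-$ and $y_+$. We use two conditions on the data.

**(C)** For a.a. $x$, $f_+(x,\cdot)$ is concave and $f_-(x,\cdot)$ is convex on $[y_-(x),y_+(x)]$.

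**(R)** There are $\delta,\Lambda>0$ such that, for a.a. $x$, the functions $f_\pm(x,\cdot)$ have $\Lambda$-Lipschitz derivatives on $[y_-(x)-\delta,y_+(x)+\delta]$.

Condition (R) holds, for instance, if $f$ is nondecreasing in $u$.

We denote by $K$ the set of all states and by $\mathcal S(y_d)$ the set of optimal states. The set $\mathcal E(y_d)\supset\mathcal S(y_d)$ consists of the states of all controls that satisfy Pontryagin's principle. Dimension means Hausdorff dimension in $L^2(\Omega)$, and $\|\cdot\|$ is the $L^2$ norm.

**Theorem 1.1.** *The following statements are equivalent.*

1. *The optimal state is unique for every $y_d\in L^2(\Omega)$.*
2. *The optimal state is unique for every polynomial $y_d$.*
3. *$K$ is convex.*
4. *Condition (C) holds.*

**Theorem 1.2.** *Assume (R). There is an integer $N$, depending on the target only through a bound for $\|y_d\|$, with the following property. For every $\bar y\in\mathcal E(y_d)$ there is a bounded linear map $P:L^2(\Omega)\to\mathbb R^N$ such that*

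$$
J(y)\ge J(\bar y)+\tfrac14\|y-\bar y\|^2-|P(y-\bar y)|^2\qquad\forall y\in K. \tag{1.1}
$$

*Moreover, $\dim\mathcal E(y_d)\le N$. If $\Gamma$ is of class $C^{1,1}$, the $a_{ij}$ are symmetric and Lipschitz, and $y_d\in L^p(\Omega)$ with $n<p\le\infty$, one can take*

$$
N\le C\,(1+\|y_d\|_{L^p})^{n/2}.
$$

No second-order or structural assumption is imposed on $\bar y$. Thus every extremal becomes the unique global minimizer, with quadratic growth, once $N$ suitable moments of the state are prescribed.

We call the equation *autonomous* if $A=-\Delta+a_0$ with a constant $a_0>0$ and $f=f(y,u)$. In this case $y_\pm$ are constants. A state is *locally optimal* if it minimizes $J$ in a uniform neighborhood within $K$. A *$k$-torus* is a set homeomorphic to a product of $k$ circles.

**Theorem 1.3.** *Let the equation be autonomous, and suppose that (C) fails.*

*(a) For every $k$ there is $y_d\in C^\infty(\bar\Omega)$ such that every optimal state lies on a $k$-torus of optimal states.*

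*(b) For every $k$ there is $y_d\in C^\infty(\bar\Omega)$ such that (P) has at least $2^k$ locally optimal states for all targets in an $L^2$-neighborhood of $y_d$.*

*(c) If (R) holds, the targets $y_d$ in (a) and (b) can be chosen with $\|y_d\|_{L^\infty}\le Ck^{2/n}$.*

*(d) If $f_+$ or $f_-$ is not differentiable at some point of $(y_-,y_+)$, there is $y_d\in L^\infty(\Omega)$ such that $\mathcal S(y_d)$ contains a homeomorphic copy of a countably infinite product of circles.*

The domain needs no symmetry. Theorems 1.2 and 1.3 together determine the largest possible dimension.

**Corollary 1.4.** *Let the equation be autonomous, $\Gamma\in C^{1,1}$ and $n<p\le\infty$. If (R) holds and (C) fails, there are $c_1,c_2>0$ such that, for all large $M$,*

$$
c_1M^{n/2}\le\sup_{\|y_d\|_{L^p}\le M}\dim\mathcal S(y_d)\le c_2M^{n/2}.
$$

The lower bounds are proved only for autonomous equations. For envelopes that are $C^1$ but not $C^{1,1}$, we do not determine the growth of the dimension. The targets in (a) and (d) are exceptional, since nearest points in a compact set are generically unique [16]. The multiplicity in (b) is stable under perturbation.

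### Earlier work

Pighin [14] constructed targets with two global minimizers for semilinear problems in a ball, also making use of rotations. Christof and Hafemeyer [7] deduced nonuniqueness for non-affine control-to-state maps from the theory of Chebyshev sets. They vary a desired control as well as the target. The implication 2 ⇒ 3 in Theorem 1.1 is likewise a version of the classical convexity theorem for Chebyshev sets [12], with a fixed point proof in the manner of Vlasov. Condition (C) expresses convexity of the minimized Hamiltonian, as in Arrow's sufficiency theorem [15].

Ahmad Ali, Deckelnick and Hinze [1] obtain uniqueness from a bound on the adjoint state. Fuica and Jork [8] give quantitative second-order sufficient conditions. Quadratic growth in the state goes back to Casas [4], and coercivity up to finite rank is familiar from Hestenes' Legendre forms [11]. We are not aware of earlier upper or lower bounds for the dimension of the solution set of (P).

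Theorem 1.2 rests on one observation: the structural assumption of [5, 6] holds automatically on suitable small balls, except where the adjoint state is too small to destroy convexity. The balls are chosen adaptively, as in [3]. For Theorem 1.3, we build targets whose optimal states are exactly constant around many small balls but are not radial inside them. The constancy is related to the finite arrival time in Fuller's problem [9] and to the compact support theorems of Bernis [2].

Section 2 contains preliminaries. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, and Theorem 1.3 in Sections 5 and 6. Examples follow in Section 7.

## 2. The state equation and first-order conditions

Equations in $\Omega$ are understood weakly, with the homogeneous Neumann condition. For fixed $L>0$ and measurable $-L\le\gamma\le0$, the solution of $Aw-\gamma w=g$ satisfies

$$
\|w\|_{H^1}+\|w\|_{C^{0,\mu}(\bar\Omega)}\le C\|g\|,\qquad \|w\|\le C\|g\|_{L^1}, \tag{2.1}
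$$

with $C$ and $\mu>0$ independent of $\gamma$. The same holds for $A^*$. For the first estimate see [13]; the second follows by duality.

If $g(x,y)$ is a Carathéodory function, nonincreasing in $y$ and bounded for bounded $y$, then $Ay=g(x,y)$ has a unique bounded solution, and the comparison principle holds. This applies to $f_\pm$, which are also locally Lipschitz in $y$, uniformly in $x$.

The next two lemmas are essentially contained in [5].

**Lemma 2.1.** *We have*

$$
K=\{y\in H^1(\Omega)\cap L^\infty(\Omega): Ay\in L^\infty(\Omega),\ f_-(x,y)\le Ay\le f_+(x,y)\}.
$$

*Every $y\in K$ satisfies $y_-\le y\le y_+$, and $K$ is compact in $C(\bar\Omega)$.*

*Proof.* Since $f(x,y,[\alpha,\beta])=[f_-(x,y),f_+(x,y)]$, Filippov's lemma provides a measurable control for each $y$ in the set on the right. The bounds follow by comparison. By (2.1), $K$ is bounded in $H^1\cap C^{0,\mu}$. The two inequalities are preserved when $y$ converges uniformly and $Ay$ converges weakly. ∎

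The adjoint state of a control $\bar u$ with state $\bar y$ is the solution of

$$
A^*\varphi=f_y(x,\bar y,\bar u)\varphi+\bar y-y_d .
$$

Pontryagin's principle says that $\bar u(x)$ minimizes $\varphi(x)f(x,\bar y(x),\cdot)$ for a.a. $x$. Equivalently,

$$
A\bar y=f_-(x,\bar y)\ \text{ where }\varphi>0,\qquad A\bar y=f_+(x,\bar y)\ \text{ where }\varphi<0. \tag{2.2}
$$

**Lemma 2.2.** *Every optimal control satisfies (2.2).*

*Proof.* For $v\in\mathcal U_{ad}$ and $\theta\in[0,1]$, the solution of $Ay=(1-\theta)f(x,y,\bar u)+\theta f(x,y,v)$ belongs to $K$. Differentiating $J$ at $\theta=0$ gives

$$
\int_\Omega\varphi\,[f(x,\bar y,v)-f(x,\bar y,\bar u)]\,dx\ge0.
$$

Take for $v$ a measurable selection of the pointwise minimizers. ∎

## 3. Uniqueness of the optimal state

**Lemma 3.1.** *Let $\Phi:K\to\mathbb R$ be bounded and lower semicontinuous. If $\Phi-(g,\cdot)$ has a unique minimizer on $K$ for every polynomial $g$, then $K$ is convex.*

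*Proof.* Denote the minimizer by $Y(g)$. By compactness and uniqueness, $Y$ is continuous on the polynomials of degree at most $l$. Let $\Pi_l$ be the $L^2$-projection onto this space, and let $v$ belong to the convex hull of $K$.

By Brouwer's theorem, $w\mapsto\Pi_lY(l(\Pi_lv-w))$ has a fixed point in the closed convex hull of $\Pi_lK$. Hence there is $y_l\in K$ with $y_l=Y(g_l)$, where $g_l=l\,\Pi_l(v-y_l)$. Minimality gives $(g_l,y-y_l)\le\operatorname{osc}\Phi$ for all $y\in K$, and therefore also for $y=v$. Thus

$$
\|\Pi_l(v-y_l)\|^2\le l^{-1}\operatorname{osc}\Phi .
$$

A subsequence of $(y_l)$ converges in $K$, and its limit must be $v$. ∎

*Proof of Theorem 1.1.* The implication 1 ⇒ 2 is trivial, and 2 ⇒ 3 is Lemma 3.1 with $\Phi=\frac12\|\cdot\|^2$. The projection theorem gives 3 ⇒ 1, and Lemma 2.1 gives 4 ⇒ 3. It remains to prove 3 ⇒ 4.

Let $y_1,y_2$ be states with controls $u_1,u_2$. For a measurable set $E\subset\Omega$, let $y_i^E\in K$ solve

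$$
Ay=1_Ef_+(x,y)+1_{\Omega\setminus E}f(x,y,u_i).
$$

By (2.1), $\|y_i^E-y_i\|_{L^\infty}\le C|E|^{1/2}$. The midpoint of $y_1^E$ and $y_2^E$ belongs to $K$. Lemma 2.1 and the Lipschitz continuity of $f_+$ therefore give

$$
\tfrac12f_+(x,y_1)+\tfrac12f_+(x,y_2)\le f_+\big(x,\tfrac12(y_1+y_2)\big)+C|E|^{1/2}\quad\text{a.e. in }E .
$$

Partitioning $\Omega$ into arbitrarily small sets, we obtain this inequality a.e. in $\Omega$ without the last term. Apply it to the states $y_i=y_-+\theta_i(y_+-y_-)$ with rational $\theta_i\in[0,1]$. By continuity, $f_+(x,\cdot)$ is concave on $[y_-(x),y_+(x)]$ for a.a. $x$. The proof for $f_-$ is the same. ∎

For an additive control, a Tikhonov term does not restore uniqueness.

**Corollary 3.2.** *Let $f=u-d(x,y)$, and add $\frac\nu2\|u\|^2$ to the objective, where $\nu\ge0$ is fixed. The optimal control is unique for every target if and only if $d(x,\cdot)$ is affine on $[y_-(x),y_+(x)]$ for a.a. $x$. Otherwise uniqueness fails for some polynomial target.*

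*Proof.* The functional $\Phi(y)=\frac12\|y\|^2+\frac\nu2\|Ay+d(\cdot,y)\|^2$ is bounded and lower semicontinuous on $K$. By Lemma 3.1 and Theorem 1.1, uniqueness for all polynomial targets implies (C), which here means that $d$ is affine on the stated intervals. Conversely, in that case $K$ is convex and $\Phi$ is strictly convex. ∎

## 4. Quadratic growth up to finite rank

Assume (R). Let $\bar u,\bar y,\varphi$ satisfy (2.2), and let $L$ bound $|f|$ and $|f_y|$ on the range of the states. Define $f_*(x,\cdot)$ as $f_-(x,\cdot)$ where $\varphi>0$, as $f_+(x,\cdot)$ where $\varphi<0$, and as $f(x,\cdot,\bar u(x))$ where $\varphi=0$. The graphs of $f_*(x,\cdot)$ and $f(x,\cdot,\bar u(x))$ touch at $\bar y(x)$, so their derivatives agree there.

For $y\in K$, put $z=y-\bar y$ and $s=Ay-f_*(x,y)$. Then

$$
Az-\gamma z=s,\qquad -L\le\gamma\le0,\qquad |s|\le2L, \tag{4.1}
$$

where $\gamma$ is a difference quotient of $f_*$. Moreover, $\varphi s\ge0$. The adjoint equation gives

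$$
(\bar y-y_d,z)=\int_\Omega\varphi s+\int_\Omega\varphi\,[f_*(x,y)-f_*(x,\bar y)-\partial_yf_*(x,\bar y)z].
$$

Consequently,

$$
J(y)-J(\bar y)\ge\frac12\|z\|^2+\int_\Omega|\varphi s|-\frac\Lambda2\int_\Omega|\varphi|z^2. \tag{4.2}
$$

We estimate the last term by a covering argument.

**Lemma 4.1.** *For each $\varepsilon\in(0,1]$ there are balls $U_j=B(x_j,r_j)$ and weights $w_j>0$, $1\le j\le N_0$, with the following properties, where $C_*$ depends only on $n$.*

*(i) The $U_j$ cover $\Omega$, $r_j\le\varepsilon$, and no point lies in more than $C_*$ of the doubled balls $2U_j$.*

*(ii) We have $|\varphi|\le w_j$ on $U_j\cap\Omega$, and $w_i\le C_*w_j$ if $2U_i$ meets $2U_j$.*

*(iii) For each $j$, either $w_j\le8\varepsilon$ or*

$$
|\{x\in2U_j\cap\Omega:|\varphi(x)|<\sigma w_j\}|\le C_*\sigma r_j^n\qquad\forall\sigma>0. \tag{4.3}
$$

*The number $N_0$ is bounded in terms of $\varepsilon$ and $\|\varphi\|_{C^{0,\mu}}$. If $\|\varphi\|_{W^{2,p}(\Omega)}\le M$ with $M\ge1$ and $n<p<\infty$, the balls can be chosen with $N_0\le C_\varepsilon M^{n/2}$.*

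*Proof.* In the Hölder case, choose $r\le\varepsilon$ such that $|\varphi(x)-\varphi(x')|\le\varepsilon$ for $|x-x'|\le4r$. Take a maximal $r$-separated set $\{x_j\}\subset\bar\Omega$, and put $r_j=r$ and $w_j=|\varphi(x_j)|+\varepsilon$. Then (i) and (ii) hold. If $w_j>8\varepsilon$, then $|\varphi|\ge w_j/2$ on $2U_j\cap\Omega$, which implies (4.3).

In the second case, extend $\varphi$ to $W^{2,p}(\mathbb R^n)$. Morrey's inequality reads

$$
r\operatorname*{osc}_{B(x,r)}\nabla\varphi\le G(x,r):=C_p\,r^{2-n/p}\|D^2\varphi\|_{L^p(B(x,r))}.
$$

Set $r_0=\varepsilon M^{-1/2}$ and $\rho(x)=\max\{r\le r_0:G(x,r)\le\varepsilon\}$. The function $\rho$ has a positive lower bound. It is 1-Lipschitz, because $G$ is monotone under inclusion of balls.

By Vitali's lemma there are finitely many $x_j\in\bar\Omega$ such that, with $\rho_j=\rho(x_j)$, the balls $B(x_j,\rho_j/50)$ are disjoint and the balls $U_j=B(x_j,\rho_j/10)$ cover $\bar\Omega$. If $2U_i$ meets $2U_j$, then $\frac23\rho_j\le\rho_i\le\frac32\rho_j$ and $|x_i-x_j|\le\rho_j/2$. A comparison of volumes proves (i).

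Put $w_j=|\varphi(x_j)|+\rho_j|\nabla\varphi(x_j)|+\varepsilon$. On $B(x_j,\rho_j)$ we have

$$
\rho_j|\nabla\varphi-\nabla\varphi(x_j)|\le\varepsilon,\qquad |\varphi-\varphi(x_j)|\le\rho_j|\nabla\varphi(x_j)|+\varepsilon .
$$

Thus $|\varphi|\le w_j$ and $\rho_j|\nabla\varphi|\le w_j$ on this ball, and (ii) follows.

Let $w_j>8\varepsilon$. If $\rho_j|\nabla\varphi(x_j)|\ge w_j/4$, the derivative of $\varphi$ in the direction of $\nabla\varphi(x_j)$ is at least $w_j/(8\rho_j)$ on the ball. Fubini's theorem then gives (4.3). Otherwise $|\varphi|\ge w_j/4$ on the ball, and (4.3) holds again.

It remains to count. At most $Cr_0^{-n}$ indices have $\rho_j=r_0$. The others satisfy $G(x_j,\rho_j)=\varepsilon$. For fixed $l\ge0$, the balls $B(x_j,\rho_j)$ with $2^{-l-1}r_0\le\rho_j<2^{-l}r_0$ have bounded overlap. Their number is therefore at most $C\varepsilon^{-p}(2^{-l}r_0)^{2p-n}M^p$. Summing over $l$ gives $N_0\le C_\varepsilon M^{n/2}$. ∎

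**Lemma 4.2.** *There are $C,\varepsilon_0>0$, independent of $\varphi$, with the following property. For $\varepsilon\le\varepsilon_0$ there is a bounded linear map $P_0$ from $L^2(\Omega)$ into a Euclidean space of dimension at most $C\varepsilon^{-n}N_0$ such that all solutions of (4.1) satisfy*

$$
\int_\Omega|\varphi|z^2\le C\varepsilon\|z\|^2+C\varepsilon\int_\Omega|\varphi s|+|P_0z|^2 .
$$

*Proof.* Write $U_j'=2U_j\cap\Omega$ and $m_j=\|s\|_{L^1(U_j')}$. Consider an index for which (4.3) holds. As in [5, 6],

$$
\int_{U_j'}|\varphi s|\ge\sigma w_j\,(m_j-2LC_*\sigma r_j^n)\qquad\forall\sigma>0 .
$$

Optimizing in $\sigma$ gives

$$
w_jm_j^2\le C\varepsilon^n\int_{U_j'}|\varphi s|. \tag{4.4}
$$

Split $z=z_1+z_2$, where $Az_2-\gamma z_2=1_{U_j'}s$. By (2.1), $\|z_2\|\le Cm_j$. Let $\chi_j$ be a cutoff that equals one on $U_j$, vanishes outside $2U_j$, and satisfies $|\nabla\chi_j|\le C/r_j$. Testing the equation of $z_1$ with $\chi_j^2z_1$ yields

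$$
\|\chi_jz_1\|_{H^1(\Omega)}\le Cr_j^{-1}\|z_1\|_{L^2(U_j')} .
$$

Let $\mathsf E$ be an extension operator from $\Omega$ to $\mathbb R^n$ that is bounded in both $L^2$ and $H^1$. Cover $U_j$ by at most $C\varepsilon^{-n}$ disjoint cubes of side $\varepsilon r_j$. Define $P_jv$ as the orthogonal projection of $\mathsf E(\chi_jv)$ onto the span of their indicator functions. Then $\|P_j\|\le C$, and Poincaré's inequality on the cubes gives

$$
\|z_1\|_{L^2(U_j\cap\Omega)}\le\|P_jz_1\|+C\varepsilon\|z_1\|_{L^2(U_j')}.
$$

Hence

$$
\|z\|^2_{L^2(U_j\cap\Omega)}\le C\|P_jz\|^2+C\varepsilon^2\|z\|^2_{L^2(U_j')}+Cm_j^2. \tag{4.5}
$$

Set $X=\sum_jw_j\|z\|^2_{L^2(U_j\cap\Omega)}$, with the sum over all indices. By (i) and (ii), $\int_\Omega|\varphi|z^2\le X$ and $\sum_jw_j\|z\|_{L^2(U_j')}^2\le CX$. The indices with $w_j\le8\varepsilon$ contribute at most $C\varepsilon\|z\|^2$ to $X$. For the others we use (4.4) and (4.5), and obtain

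$$
X\le C\varepsilon\|z\|^2+C\varepsilon^2X+C\varepsilon^n\int_\Omega|\varphi s|+C\sum_jw_j\|P_jz\|^2 .
$$

For small $\varepsilon$ the second term is absorbed. The last sum, multiplied by a constant, defines $|P_0z|^2$. ∎

*Proof of Theorem 1.2.* Fix $\varepsilon\le\varepsilon_0$ with $\Lambda C\varepsilon\le\frac12$. Lemma 4.2 and (4.2) give (1.1).

By (2.1), $\|\varphi\|_{C^{0,\mu}}\le C(1+\|y_d\|)$. Under the additional smoothness assumptions, $W^{2,p}$ regularity for the Neumann problem [10, §2.4] gives $\|\varphi\|_{W^{2,p}}\le C(1+\|y_d\|_{L^p})$ for $n<p<\infty$. Both bounds on $N$ follow from Lemma 4.1. For $p=\infty$ we use any finite exponent larger than $n$.

To bound the dimension, choose a map $P_y$ for each $y\in\mathcal E(y_d)$. Let $(P^l)$ be a dense sequence in $\mathcal L(L^2(\Omega),\mathbb R^N)$. The sets $\mathcal E_l=\{y:\|P_y-P^l\|\le\frac14\}$ cover $\mathcal E(y_d)$. For $y,y'\in\mathcal E_l$ and $z=y-y'$, add the inequalities (1.1) at $y$ and at $y'$:

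$$
\tfrac12\|z\|^2\le|P_yz|^2+|P_{y'}z|^2\le2\big(|P^lz|+\tfrac14\|z\|\big)^2 .
$$

Thus $\|z\|\le4|P^lz|$. Each $\mathcal E_l$ is a Lipschitz image of a subset of $\mathbb R^N$, so $\dim\mathcal E(y_d)\le N$. ∎

## 5. Targets with localized optimal states

In Sections 5 and 6 the equation is autonomous and (C) fails. Put $F=f-a_0y$ and $F_\pm=f_\pm-a_0y$. The states are then characterized by

$$
F_-(y)\le-\Delta y\le F_+(y).
$$

The functions $F_\pm$ are strictly decreasing, with zeros $y_\pm$. Replacing $f(y,u)$ by $-f(-y,u)$ if necessary, we assume that $F_+$ is not concave on $(y_-,y_+)$. In the situation of Theorem 1.3(d), we arrange that $F_+$ has the corner.

Let $\sigma_0=2(y_+-y_-)+1$, and let $L$ now bound $|F|,|F_y|,|F_{yy}|$ for $y\in[y_--\sigma_0,y_++\sigma_0]$. If $u$ maximizes $F(y,\cdot)$, then within this interval

$$
F_+(y+h)\ge F_+(y)+F_y(y,u)h-\tfrac L2h^2. \tag{5.1}
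$$

Hence $F_++\frac L2y^2$ is convex. In particular, a corner of $F_+$ does rule out concavity.

### A point of nonconcavity

**Lemma 5.1.** *There are $c\in(y_-,y_+)$, $b\in\mathbb R$, a set $\mathcal T\subset(0,1]$ accumulating at zero, and numbers $\omega(t)\ge t^2$, $t\in\mathcal T$, with the following properties. The function $q(\sigma)=F_+(c+\sigma)-F_+(c)-b\sigma$ satisfies*

$$
|q(\sigma)|\le\omega(t)\,(1+\sigma^2/t^2)\qquad(|\sigma|\le\sigma_0,\ t\in\mathcal T). \tag{5.2}
$$

*As $t\to0$ in $\mathcal T$, we have $\omega(t)\to0$, and $Q_t(\sigma)=q(t\sigma)/\omega(t)$ converges locally uniformly to a function $Q$ with*

$$
Q(\sigma)\le1+\sigma^2,\qquad Q(\sigma)+Q(-\sigma)\ge c_0(|\sigma|-1),\qquad c_0>0. \tag{5.3}
$$

*Under (R) one can take $\mathcal T=(0,1]$. If $F_+$ has a corner in $(y_-,y_+)$, one can take $\mathcal T=(0,1]$ and $\omega(t)=Ct$.*

*Proof.* Suppose first that $F_+$ has a second-order Taylor expansion at some $c\in(y_-,y_+)$, with positive second derivative. This is always so under (R). Take $b=F_+'(c)$ and $\omega(t)=Ct^2$ with $C$ large. Then $Q$ is a positive multiple of $\sigma^2$.

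If $c$ is a corner, take for $b$ the mean of the one-sided derivatives, and $\omega(t)=Ct$ with $C$ large. Then $Q$ is a positive multiple of $|\sigma|$.

In the remaining case, the nonnegative measure $\mathfrak m=F_+''+L$ has a nonzero singular part in $(y_-,y_+)$. Hence there is $c\in(y_-,y_+)$ with $\mathfrak m([c-t,c+t])/t\to\infty$. Take $b=F_+'(c)$, so that $\tilde q=q+\frac L2\sigma^2$ is convex and nonnegative. The nondecreasing function $p(t)=\tilde q(t)+\tilde q(-t)$ satisfies $p(t)\ge\frac t2\mathfrak m([c-\frac t2,c+\frac t2])$. Therefore $p(t)/t^2\to\infty$.

Let $t_k$ maximize $p(t)/t^2$ on $[1/k,\sigma_0]$, and put $\omega(t_k)=p(t_k)$. Then $t_k\to0$, $\omega(t_k)/t_k^2\to\infty$, and

$$
0\le\tilde q(\sigma)\le\omega(t_k)\max\{1,\sigma^2/t_k^2\}.
$$

This gives (5.2) for large $k$. A subsequence of the convex functions $\tilde q(t_k\cdot)/\omega(t_k)$ converges locally uniformly, and $Q_{t_k}$ has the same limit $Q$. This limit is convex and nonnegative, with $Q(0)=0$ and $Q(1)+Q(-1)=1$. This proves (5.3). ∎

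### Construction of the targets

Put $m=\min\{F_+(c),-F_-(c)\}>0$ and $B_\rho=B(0,\rho)$. A *profile* is a radial function $V\in C^{1,1}(\mathbb R^n)$, compactly supported in some $B_{R_0}$ with $R_0>2$, such that

$$
-\Delta V=F_+(c)\ \text{ in }B_1,\qquad|\Delta V|\le m/8\ \text{ outside }B_1 .
$$

Profiles exist with any prescribed value $V(0)$. Indeed, continue the paraboloid in $B_1$ as a $C^1$ radial harmonic function, and cut it off at distance comparable to $R_0$. The cutoff produces a Laplacian of size $O(R_0^{-2}\log R_0)$.

We need a small nonlinear correction. Let $Z\in C^{1,1}$ be compactly supported in $B_{R_0}$, with $-\Delta Z=F_+(c)$ in $B_1$ and $|\Delta Z|\le m/4$ outside. Let $\mathcal N$ be the fundamental solution of $-\Delta$, and let $\chi_0\in C_c^\infty(B_2)$ equal one on $B_1$. For small $r$, the map

$$
w\mapsto\chi_0\,\mathcal N*\big(1_{B_1}[F_+(c+r^2(Z+w))-F_+(c)]\big)
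$$

is a contraction of the unit ball of $L^\infty$. Its fixed point $w$ and $\Delta w$ are uniformly $O(r^2)$. Thus $Z^{(r)}=Z+w$ converges uniformly to $Z$, and for small $r$

$$
-\Delta Z^{(r)}=F_+(c+r^2Z^{(r)})\ \text{ in }B_1,\qquad|\Delta Z^{(r)}|\le m/2\ \text{ outside }B_1. \tag{5.4}
$$

The targets are built from the following data, to be chosen in Section 6:

- a profile $V$ and a number $\tau>0$;
- a function $\tilde V\in C_c^\infty(B_{R_0})$;
- a function $\eta\in C^\infty(\mathbb R^n)$ that is positive in $B_1$ and zero elsewhere.

A radius $r$ is *admissible* if $t=\tau r^2\in\mathcal T$. Fix a ball $B^*\Subset\Omega$. For $R\ge R_0$, an *$R$-configuration* is a finite or countable family of disjoint balls $D_j=B(x_j,2Rr_j)\subset B^*$ with admissible $r_j$ and $\sup_jt_j/\omega(t_j)<\infty$, where $t_j=\tau r_j^2$. With $\xi_j=(x-x_j)/r_j$, define

$$
\lambda=\sum_j\frac{t_j^2}{\omega(t_j)}\eta(\xi_j),\qquad\tilde y=c+\sum_jr_j^2\tilde V(\xi_j),\qquad y_d=\tilde y-\Delta\lambda-b\lambda. \tag{5.5}
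$$

Then $\lambda\in W^{2,\infty}(\Omega)$ has compact support, and

$$
\|y_d\|_{L^\infty}\le C\big(1+\sup_jt_j/\omega(t_j)\big). \tag{5.6}
$$

For a finite configuration, $y_d$ is smooth.

For $y\in K$, let $s=F_+(y)+\Delta y\ge0$. Expanding the square and integrating by parts, we find

$$
J(y)=\frac12\|y-\tilde y\|^2+\int_\Omega\lambda s-\int_\Omega\lambda\,q(y-c)+\text{const}. \tag{5.7}
$$

### Localization theorem

**Theorem 5.2.** *There are $R\ge R_0$ and $\bar r>0$, depending on $\tilde V$ only through a bound for $\|\tilde V\|_{L^\infty}$, with the following property. For every $R$-configuration with all $r_j\le\bar r$, every optimal state for the target (5.5) equals $c$ on $B^*\setminus\bigcup_jB(x_j,Rr_j)$.*

*Proof.* We use parameters $\varepsilon\in(0,1]$, $R_1\ge2R_0$ and $R\ge16R_1$. Constants $C$ are independent of these parameters and of the configuration. The number $\bar r$ is chosen last. Set

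$$
G=\bigcup_jB(x_j,r_j),\qquad G'=\bigcup_jB(x_j,R_0r_j),\qquad\varrho=\sum_jr_j^21_{B(x_j,R_0r_j)}.
$$

By (5.4), the function $\hat y=c+\sum_jr_j^2V^{(r_j)}(\xi_j)$ belongs to $K$ for small $\bar r$. It satisfies $-\Delta\hat y=F_+(\hat y)$ in $G$ and $|\Delta\hat y|\le m/2$ elsewhere. Also $|\hat y-c|+|\tilde y-c|\le C\varrho$.

Let $y$ be an optimal state with control $u$ and adjoint state $\varphi$. Put

$$
\zeta=y-\hat y,\qquad\psi=\varphi+\lambda .
$$

*Step 1: $\zeta$ is small.* If $|\Delta v|\le C$ in $B_\rho$, then

$$
\sup_{B_{\rho/2}}v^2\le C\rho^{-n}\int_{B_\rho}v^2+C\rho^4. \tag{5.8}
$$

Since $|\Delta\zeta|\le2L$, it follows that

$$
\int_{B(x_j,R_0r_j)}\zeta^2\le CR_1^{-n}\int_{B(x_j,R_1r_j)}\zeta^2+CR_1^4r_j^{n+4}. \tag{5.9}
$$

The term $\int\lambda s$ in (5.7) vanishes at $\hat y$. So $J(y)\le J(\hat y)$ and (5.2) imply $\|\zeta\|^2\le C\|\varrho\|^2+C\int_{G'}\zeta^2$. For large $R_1$, (5.9) gives

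$$
\|\zeta\|^2\le CR_1^4\sum_jr_j^{n+4}\le CR_1^4\bar r^4 .
$$

Since $K$ is compact in $C(\bar\Omega)$, also $\|\zeta\|_{L^\infty}\to0$ as $\bar r\to0$, uniformly over configurations. In particular, we may assume $F_+(y)\ge3m/4$ and $F_-(y)\le-3m/4$.

*Step 2: two pointwise inequalities.* With $\gamma=F_y(y,u)$, the adjoint equation becomes

$$
-\Delta\psi=\zeta+\gamma\psi+(b-\gamma)\lambda+\hat y-\tilde y .
$$

Where $\varphi\ge0$, we have $0\le\lambda\le\psi$. Where $\varphi<0$, the control maximizes $F(y,\cdot)$, and (5.1) gives

$$
(\gamma-b)h\le q(y-c+h)-q(y-c)+\tfrac L2h^2 .
$$

In $B(x_j,r_j)$, take $h=\pm(t_j+|y-c|)$. By (5.2) and $\omega(t_j)\ge t_j^2$, we obtain $\lambda|\gamma-b|\le C(t_j+|y-c|)$. In both cases,

$$
|\Delta\psi+\zeta|\le C\big(|\psi|+\varrho+1_{G'}|\zeta|\big). \tag{5.10}
$$

Outside $G$ we have $\psi=\varphi$, and (2.2) gives $\psi\Delta\zeta\ge\frac m4|\psi|$. In $G$ we have $\Delta\zeta=s-F_+(y)+F_+(\hat y)$. Here $\psi s\ge0$, because $s>0$ forces $\varphi\ge0$. Hence

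$$
\psi\Delta\zeta\ge\tfrac m4\,1_{\Omega\setminus G}|\psi|-C|\psi||\zeta|. \tag{5.11}
$$

*Step 3: an energy inequality.* Let $0\le\chi\le1$, with $\chi\equiv1$ or $\chi\in C_c^\infty(\Omega)$. Green's formula gives

$$
\int\chi(\psi\Delta\zeta-\zeta\Delta\psi)=-\int\psi(2\nabla\chi\cdot\nabla\zeta+\zeta\Delta\chi).
$$

By (5.10) and (5.11),

$$
\int\chi\big(\zeta^2+1_{\Omega\setminus G}|\psi|\big)\le C\int|\psi|\big(\chi|\zeta|+|\nabla\chi||\nabla\zeta|+|\zeta\Delta\chi|\big)+C\int\chi\big(\varrho^2+1_{G'}\zeta^2\big). \tag{5.12}
$$

To control $\psi$ in $G$, decompose it on $B(x_j,2r_j)$ into a Green potential and a harmonic function. The potential has $L^1$ norm at most $Cr_j^2\|\Delta\psi\|_{L^1(B(x_j,2r_j))}$. The spherical means of the modulus of the harmonic part increase with the radius. Using (5.10), and absorbing a term for small $r_j$, we get

$$
\int_{B(x_j,r_j)}|\psi|\le C\int_{B(x_j,2r_j)}\big(\zeta^2+1_{\Omega\setminus G}|\psi|\big)+Cr_j^{n+4}. \tag{5.13}
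$$

With $\chi\equiv1$, these two estimates yield

$$
\|\psi\|_{L^1}\le C\|\zeta\|_{L^\infty}\|\psi\|_{L^1}+C\|\zeta\|^2+C\bar r^4.
$$

By Step 1, $\|\psi\|_{L^1}\to0$ as $\bar r\to0$, again uniformly.

*Step 4: iteration.* Let $x_0\in B^*$ satisfy $|x_0-x_j|\ge Rr_j$ for all $j$. For $\rho\le\rho_0:=\min\{1,\operatorname{dist}(B^*,\Gamma)\}$, put

$$
E(\rho)=\int_{B(x_0,\rho)}(\zeta^2+|\psi|).
$$

Suppose that $E(\rho)\le\varepsilon\rho^{n+4}$. The function $\rho^{-2}\zeta(x_0+\rho\,\cdot)$ has bounded Laplacian and $L^2(B_1)$ norm at most $\sqrt\varepsilon$. Interior $C^{1,1/2}$ estimates and compactness give

$$
\rho^{-2}|\zeta|+\rho^{-1}|\nabla\zeta|\le\kappa(\varepsilon)\quad\text{in }B(x_0,3\rho/4),
$$

where $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.

Consider the indices $j$ for which $B(x_j,R_0r_j)$ meets $B(x_0,3\rho/4)$. They satisfy $r_j\le2\rho/R$, and hence $B(x_j,R_1r_j)\subset B(x_0,\rho)$. By disjointness, the sum of $r_j^{n+4}$ over these indices is at most $CR^{-4}\rho^{n+4}$. Moreover, if $B(x_j,r_j)$ meets $B(x_0,\rho/2)$, then $B(x_j,2r_j)\subset B(x_0,2\rho/3)$.

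Use (5.12) with a standard cutoff that equals one on $B(x_0,2\rho/3)$ and is supported in $B(x_0,3\rho/4)$. Together with (5.9) and (5.13), this gives

$$
E(\rho/2)\le C\big(\kappa(\varepsilon)+R_1^{-n}\big)E(\rho)+CR_1^4R^{-4}\rho^{n+4}.
$$

Choose $\varepsilon$ and $R_1$ so that $C(\kappa(\varepsilon)+R_1^{-n})\le2^{-n-5}$, with $R_1$ large enough for Step 1. Then choose $R$ so that $CR_1^4R^{-4}\le2^{-n-5}\varepsilon$. It follows that $E(\rho/2)\le\varepsilon(\rho/2)^{n+4}$.

For small $\bar r$, Steps 1 and 3 give $E(\rho_0)\le\varepsilon\rho_0^{n+4}$. By induction, the corresponding bound holds at all radii $2^{-l}\rho_0$. Since $\zeta$ is continuous, $\zeta(x_0)=0$. Thus $y(x_0)=\hat y(x_0)=c$. ∎

## 6. Multiplicity of solutions

### The problem in one ball

Let $K_r$ be the set of continuous functions $Z$ on $\mathbb R^n$ that vanish outside $B_R$, have bounded Laplacian, and satisfy

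$$
F_-(c+r^2Z)\le-\Delta Z\le F_+(c+r^2Z).
$$

For small $r$, such a function defines a state after rescaling into $B^*$. Hence $c+r^2Z\in[y_-,y_+]$ and $|\Delta Z|\le L$, and $K_r$ is compact in the uniform norm. With $t=\tau r^2$, define the continuous functional

$$
I_r(Z)=\frac1{2\tau^2}\|Z-\tilde V\|^2+\frac1{\omega(t)}\int\eta\,\big(F_+(c+r^2Z)+\Delta Z\big)-\int\eta\,Q_t(Z/\tau).
$$

Norms and integrals of rescaled functions are taken over $\mathbb R^n$.

In the situation of Theorem 5.2, an optimal state has the form $c+r_j^2Z_j(\xi_j)$ in $D_j$, with $Z_j\in K_{r_j}$. Replacing $Z_j$ by another element of $K_{r_j}$ produces another state, by Lemma 2.1. By (5.7), $J$ changes by $r_j^nt_j^2$ times the change in $I_{r_j}$. This proves the following *substitution principle*:

> Each $Z_j$ minimizes $I_{r_j}$ on $K_{r_j}$. The $Z_j$ may be replaced independently by arbitrary minimizers without losing optimality.

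Infinitely many replacements are allowed, because the $j$th changes the state by $O(r_j^2)$ in $D_j$ only, and $\mathcal S(y_d)$ is closed.

To describe the limit $r\to0$, put $e=(V-\tilde V)/\tau$ and

$$
I(W)=\frac12\|W+e\|^2-\int\eta\,Q(W+V/\tau).
$$

**Lemma 6.1.** *Fix $R\ge R_0$, and let $r\to0$ through admissible radii.*

*(i) Let $W\in C_c^\infty(B_2)$ be harmonic in $B_1$, with $\tau\|\Delta W\|_{L^\infty}\le m/8$. There are $Z_r\in K_r$, independent of $R$, with $Z_r\to V+\tau W$ uniformly and $I_r(Z_r)\to I(W)$.*

*(ii) If $Z_r\in K_r$ and $I_r(Z_r)$ is bounded above, a subsequence converges uniformly to $V+\tau H$, where $H$ is harmonic in $B_1$. Along this subsequence, $\liminf I_r(Z_r)\ge I(H)$.*

*(iii) If $\|e\|\le1$ and $\int\eta V^2\le\tau^2/8$, then*

$$
I(H)\ge\frac14\|H\|^2_{L^2(B_1)}-2\int\eta H^2-\int\eta-\frac34 .
$$

*Proof.* For (i), take $Z_r=(V+\tau W)^{(r)}$. The middle term of $I_r$ vanishes by (5.4).

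In (ii), the $Z_r$ have uniformly bounded Laplacians and supports, so a subsequence converges uniformly. The first and third terms of $I_r$ then converge. The middle term is nonnegative and bounded. Since $\omega(t)\to0$ and $\eta>0$ in $B_1$, the nonnegative functions $F_+(c+r^2Z_r)+\Delta Z_r$ tend to zero in $L^1_{\rm loc}(B_1)$. Hence $H$ is harmonic there.

Part (iii) follows from (5.3) and $(H+e)^2\ge\frac12H^2-e^2$. ∎

### Symmetry breaking

**Lemma 6.2.** *There are $\tau$ and radial $V,\tilde V,\eta$ such that, for every $R\ge R_0$ and all sufficiently small admissible $r$, no minimizer of $I_r$ is radial.*

*Proof.* Choose a profile $V$ that vanishes on $\partial B_1$. For $H_l=\operatorname{Re}(\xi^1+i\xi^2)^l$, the quotient $\|H_l\|_{L^1(\partial B_1)}/\|H_l\|_{L^2(B_1)}$ is of order $l^{1/2}$ if $n=2$ and of order $l^{1/4}$ if $n=3$. A rotation changes $H_l$ into $-H_l$.

Normalize $H_l$ to have $L^2(B_1)$ norm $\frac12$, and cut it off just outside $B_1$. By (5.3), for large $l$ we obtain $W\in C_c^\infty(B_2)$, harmonic in $B_1$, with $\|W\|\le1$ and with the mean of $Q(W)$ over $\partial B_1$ at least $20$.

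Choose $\tau$ with $\tau\|\Delta W\|_{L^\infty}\le m/8$. Next choose a radial $\eta$ with $\int\eta=\frac14$, concentrated so close to $\partial B_1$ that

$$
\int\eta V^2\le\tau^2/8,\qquad\int\eta\,Q(W+V/\tau)\ge4 .
$$

Finally choose a radial $\tilde V$ with $\|e\|\le1$. Then $I(W)\le-2$, so $\limsup_{r\to0}\min I_r\le-2$ by Lemma 6.1(i).

Suppose that radial minimizers exist along a sequence $r\to0$. The function $H$ of Lemma 6.1(ii) is then radial and harmonic in $B_1$, hence equal to a constant $a$ there. Part (iii) gives

$$
I(H)\ge\tfrac14|B_1|a^2-\tfrac12a^2-1\ge-1,
$$

a contradiction. ∎

### Two separated sets of minimizers

**Lemma 6.3.** *There are $V,\tau,\eta$, functions $\tilde V_0\in C_c^\infty(B_{R_0})$ and $g\in C_c^\infty(B_1)$, and a number $\vartheta_0$ with the following property. For every $R\ge R_0$ and all sufficiently small admissible $r$, there is $|\vartheta|\le\vartheta_0$ such that, for $\tilde V=\tilde V_0+\vartheta\tau g$, the functional*

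$$
\ell(Z)=\tau^{-1}\int g\,(Z-V)
$$

*takes both signs, and never vanishes, on the set of minimizers of $I_r$.*

*Proof.* Choose a profile with $V(0)=0$ and a radial $g$ with $\int g=1$. By (5.3) there is $T>0$ with $Q(T)+Q(-T)\ge4$. Put $W=T\chi_0$ and $\Theta=\|W\|^2+4$, and choose $\tau$ with $\tau\|\Delta W\|_{L^\infty}\le m/8$.

Let $\eta$ be $\Theta$ times a narrow mollifier at the origin, plus a small multiple of a fixed smooth function that is positive exactly in $B_1$ and zero elsewhere. We can arrange that

$$
\int\eta\le\Theta+\tfrac14,\qquad\int\eta V^2\le\frac{\tau^2}8,\qquad\int\eta\,[Q(T+V/\tau)+Q(-T+V/\tau)]\ge3\Theta .
$$

By the interior gradient estimate, we can also arrange that $\int\eta H^2\le\frac18\|H\|^2_{L^2(B_1)}$ for all $H$ harmonic in $B_1$ with $H(0)=0$. Choose $\tilde V_0$ with $\|V-\tilde V_0\|\le\tau$, and let $I_r$ and $I$ refer to $\tilde V_0$ for the moment.

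Define

$$
v(a)=\min\{I_r(Z):Z\in K_r,\ \ell(Z)=a\},
$$

with $\min\emptyset=+\infty$. This function is lower semicontinuous and has compact domain. Let $v^{**}$ be its convex envelope.

By the mean value property, limits of functions with $\ell(Z)=0$ in Lemma 6.1(ii) satisfy $H(0)=0$. Hence $\liminf_{r\to0}v(0)\ge-\Theta-1$, by part (iii). On the other hand,

$$
I(W)+I(-W)\le\|W\|^2+1-3\Theta=-2\Theta-3 .
$$

Lemma 6.1(i), applied to $\pm W$, gives numbers $a_\pm\to\pm T$ with $\limsup v(a_\pm)\le I(\pm W)$. Thus $\limsup_{r\to0}v^{**}(0)\le-\Theta-\frac32$, and $v^{**}(0)<v(0)$ for small $r$.

Take $\vartheta\in\partial v^{**}(0)$. Then zero is not a minimizer of $v(a)-\vartheta a$, but it lies in the convex hull of the minimizers. So minimizers of both signs exist. Subtracting $\vartheta\ell$ from $I_r$ amounts, up to a constant, to replacing $\tilde V_0$ by $\tilde V_0+\vartheta\tau g$.

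It remains to bound $\vartheta$ independently of $R$ and $r$. By (5.2) and (5.8), for every $\rho\ge2$ and $Z\in K_r$,

$$
\int\eta\,Q_t(Z/\tau)\le C\rho^{-n}\|Z\|^2+C\rho^4 .
$$

Fixing $\rho$ large gives $I_r\ge-C$. Therefore $\vartheta a_\pm\le v(a_\pm)-v^{**}(0)\le C$, which bounds $|\vartheta|$. ∎

### Proof of Theorem 1.3 and Corollary 1.4

*(a)* Take the data of Lemma 6.2, the number $R$ of Theorem 5.2, and a configuration of $k$ balls with one sufficiently small admissible radius. Let $y$ be optimal. No $Z_j$ is radial, so for each $j$ there is a circle group of rotations that does not fix $Z_j$. The orbit of $Z_j$ under this group is a circle. It consists of minimizers, since $I_r$ and $K_r$ are rotation invariant. By the substitution principle, the product of the $k$ orbits maps continuously and injectively into $\mathcal S(y_d)$. Its image is a $k$-torus through $y$.

*(b)* Take the data of Lemma 6.3, and choose $R$ in Theorem 5.2 uniformly for $|\vartheta|\le\vartheta_0$. Use $k$ balls of one small admissible radius $r$, with the corresponding $\vartheta$. For $y\in K$, put $\ell_j(y)=\ell\big(r^{-2}(y(x_j+r\,\cdot)-c)\big)$.

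By the substitution principle, no optimal state lies in the compact set $K^0=\{y\in K:\ell_j(y)=0\text{ for some }j\}$. On the other hand, each compact set

$$
K^\sigma=\{y\in K:\sigma_j\ell_j(y)\ge0\ \text{ for all }j\},\qquad\sigma\in\{-1,1\}^k,
$$

contains an optimal state. Hence $\min_{K^\sigma}J<\min_{K^0}J$. These strict inequalities persist under small $L^2$ perturbations of the target. A minimizer over $K^\sigma$ then lies in the relatively open set $K^\sigma\setminus K^0$, so it is locally optimal. These $2^k$ sets are disjoint.

*(c)* Under (R), every small radius is admissible. We may therefore take $r$ to be a fixed small multiple of $k^{-1/n}$. Since $\omega(t)\ge t^2$, (5.6) gives $\|y_d\|_{L^\infty}\le Cr^{-2}\le Ck^{2/n}$.

*(d)* Here $t/\omega(t)$ is constant. Infinite configurations are therefore allowed, and their targets are bounded by (5.6). Repeat the proof of (a) with infinitely many sufficiently small balls. A rotation in $D_j$ changes the state by $O(r_j^2)$, and $r_j\to0$. So the injective map from the compact product of the orbits into $C(\bar\Omega)$ is continuous, and hence an embedding. ∎

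A metric space homeomorphic to a $k$-torus has Hausdorff dimension at least $k$. Corollary 1.4 follows from (a), (c) and Theorem 1.2. In particular, the exponent $n/2$ in Theorem 1.2 cannot be lowered.

## 7. Examples

Let $A=-\Delta+1$ and $[\alpha,\beta]=[-1,1]$.

**Example 7.1 (a nonlinear equation with unique optimal states).** For $f=u\cos y-y$, all states take values in $(-\frac12,\frac12)$. There $f_\pm=\pm\cos y-y$, so (C) holds. The optimal state is the projection of $y_d$ onto the convex set $K$. It is unique and depends Lipschitz continuously on $y_d$ in $L^2(\Omega)$.

**Example 7.2 (finite but unbounded dimension).** For $f=u-y^3$, (R) holds and (C) fails. The same is true for $f=e^{-y}u^2+u$, which Casas and Tröltzsch used to illustrate the failure of weak continuity. In that case $f_+=e^{-y}+1$ is strictly convex. The lower envelope equals $-e^y/4$ for $y\le\log2$ and $e^{-y}-1$ otherwise, so it is locally $C^{1,1}$. For both equations, Theorem 1.3(a)–(c) applies, and so does Corollary 1.4 on $C^{1,1}$ domains.

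**Example 7.3 (infinite dimension).** For $f=(u-1)y+u^2-\frac12$, we have $f_+=|y|-y+\frac12$ and $f_-(0)=-\frac12$. Thus the corner at zero lies in $(y_-,y_+)$. Although $f$ is a polynomial, some bounded target has an infinite-dimensional set of optimal states.

**Remark 7.4.** Among autonomous equations, the last effect requires a nonlinear appearance of the control. Suppose that $f=f_0(y)+uf_1(y)$ and $y_-<y_+$. Then $f_-<f_+$ on $[y_-,y_+]$, so $f_1$ has no zero near this interval. Hence (R) holds, and by Theorem 1.2 every solution set has finite dimension.
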